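# A Short Proof of Universal Approximation for k-MIP Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-Maximum Inner Product (k-MIP) attention, each query attends only to its $k$ highest-scoring keys. De Schouwer showed that, for a fixed number of tokens, Transformers built from this mechanism approximate every continuous, compactly supported, permutation equivariant function in $L^p$, $1\le p<\infty$. Two heads of size one and feed-forward width four suffice. His proof adapts the hardmax construction of Yun et al. by reference.

We give a short, self-contained proof from one inequality and two elementary lemmas. It controls the error over the whole input space and uses one head, no attention biases and no extra coordinates. The same weights work for every $k$. The companion theorem for graphs follows on any compact domain. We show that, with two or more nodes, it fails if the error is integrated over the whole space.

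## 1 | Introduction

Sparse attention makes Transformers affordable on large graphs, but it hides most of the input from each query. It is therefore natural to ask whether any expressive power is lost. For k-MIP attention, the main theoretical result of De Schouwer's thesis [1, Theorem 17] answers that none is: k-MIP Transformers of constant width are universal approximators.

The proof in [1] is brief only because it refers the reader to Yun et al. [3] for the construction. That construction passes to an auxiliary architecture with hardmax attention and modified activations. It then encodes the input by a cascade of two-head "selective shifts", proves the cascade injective, and returns to the original architecture by a limiting argument.

None of these steps is needed. On positive numbers, a head of size one returns a value between $\max/N$ and $\max$, where $N$ is the number of tokens. This crude estimate lets every token learn, exactly, whether *some* token lies in a given set. Asking that question once for each cell of a grid tells every token which cells are occupied, and a table look-up produces the output.

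This paper contributes the following.

- We prove [1, Theorem 17] at full strength without invoking any earlier approximation theorem (Theorem 3). One head is enough, and the weights do not depend on $k$.
- We deduce the later formulation in [2] (Corollary 4) and the graph version [1, Theorem 20] on arbitrary compact domains (Theorem 6).
- We show that the graph version is false over the whole space when $N\ge2$ (Proposition 7).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and ends with the proofs, of which subsection 4.3.1 contains the entire main argument. Section 5 notes the limitations.

## 2 | Background

### 2.1 Universal Approximation by Transformers

The closest earlier work is that of Yun et al. [3], who treat full attention with two heads of size one and feed-forward width four. Their construction uses biases in the query projections, which the attention layer of [1] does not have. The thesis transfers their result by observing that the top-$k$ softmax also tends to the hardmax. De Schouwer, Sáez de Ocáriz Borde and Dong [2] later stated the result as the approximation of full-attention Transformers on compact sets. Our comparison with [2] concerns its statement only.

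Other proofs for softmax attention address different settings. Kajitsuka and Sato [4] need only one attention layer, through a separation estimate for the Boltzmann operator, but their feed-forward layers grow in width. Cheng et al. [5] remove the query biases and allow fixed sparsity patterns. They work on compact sets with token dimension $d\ge2$ and build on an approximation theorem for residual networks. De Feo [6] realises shallow networks exactly, using positional encodings and additional coordinates. These results do not cover top-$k$ selection at constant width.

### 2.2 Ideas Used in This Paper

Our outline is that of [3]: quantise, give each token a number that identifies its context, and memorise the outputs. Also from [3] are the use of one attention layer per grid cell, the discarding of inputs with repeated cells, and the marking of out-of-range entries by an extreme value.

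Narrow residual blocks that treat one region at a time appear in Lin and Jegelka [7] and in [3]. Alcalde et al. [8] use ReLU layers to move tokens individually and to remove softmax errors exactly. The question "does some token have this property?" is the global modality from logical studies of graph networks and graph Transformers [9, 10]. Breaking symmetry by shifting tokens to disjoint regions is standard [3, 5].

Our own step is Lemma 9. It answers that question with an unmodified k-MIP head, stores the answer in the same coordinate, and handles out-of-range inputs at the same time.

## 3 | Preliminaries

Fix integers $N,d\ge1$ and $1\le k\le N$. Tokens are the rows of $X\in\mathbb R^{N\times d}$. We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $\|\cdot\|_p$ denotes the entrywise $\ell^p$ norm.

The operator $\operatorname{softmax}_k$ selects $k$ largest entries in each row of a matrix, applies the softmax to them, and sets the other entries to zero. The case $k=N$ is full attention.

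**Definition 1** ([1, Definitions 15 and 16])**.** The class $\mathcal T_k^{h,1,4}$ consists of all finite compositions of *blocks*. A block performs the two updates

$$X\leftarrow X+\sum_{j=1}^{h}\operatorname{softmax}_k\!\big(XW_Q^j\,(XW_K^j)^\top\big)\,XW_V^jW_O^j,$$

$$X\leftarrow X+(XW_1+\mathbf 1b_1^\top)_+W_2+\mathbf 1b_2^\top ,$$

where $W_Q^j,W_K^j,W_V^j,(W_O^j)^\top\in\mathbb R^{d\times1}$, $W_1,W_2^\top\in\mathbb R^{d\times4}$, $b_1\in\mathbb R^4$ and $b_2\in\mathbb R^d$.

Setting one head to zero shows that $\mathcal T_k^{1,1,4}\subseteq\mathcal T_k^{2,1,4}$. As in [1], there are no normalisation layers, and ties are broken so that blocks commute with row permutations. This convention is needed only when we apply Proposition 7. Our constructions work with any tie-breaking rule.

## 4 | Theoretical Results

### 4.1 Universal Approximation on Sequences

#### 4.1.1 Set-up

**Definition 2.** The class $\mathcal F_{\rm seq}$ consists of the continuous, compactly supported maps $f:\mathbb R^{N\times d}\to\mathbb R^{N\times d}$ that are *equivariant*, meaning that $f(PX)=Pf(X)$ for all permutation matrices $P$.

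#### 4.1.2 Results

**Theorem 3** (Theorem 17 of [1], with one head)**.** *For all $f\in\mathcal F_{\rm seq}$, $1\le p<\infty$ and $\epsilon>0$, some $T\in\mathcal T_k^{1,1,4}$ satisfies*

$$\Big(\int_{\mathbb R^{N\times d}}\|f(X)-T(X)\|_p^p\,dX\Big)^{1/p}<\epsilon. \tag{4.1}$$

*One choice of weights works for all $k\in[N]$.*

Taking $k=N$ recovers [3, Theorem 2], without query biases. Theorem 2 of [2] is also a consequence.

**Corollary 4.** *Let $K\subset\mathbb R^{N\times d}$ be compact and $1\le p<\infty$. Every continuous equivariant map on $\mathbb R^{N\times d}$, and in particular every full-attention Transformer, is a limit in $L^p(K)$ of members of $\mathcal T_k^{1,1,4}$.*

Indeed, multiply the map by a continuous, compactly supported function of $\|X\|_\infty$ that equals $1$ on $K$, and apply Theorem 3.

### 4.2 Universal Approximation on Graphs

#### 4.2.1 Set-up

Following [1], a graph with node features $X$ and weighted adjacency matrix $A$ is presented to the network as $[X\ A]+M$. Here $M\in\mathbb R^{N\times(d+N)}$ is a fixed matrix, and message passing is switched off.

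**Definition 5.** The class $\mathcal F_{\rm graph}$ consists of the continuous, compactly supported maps $f:\mathbb R^{N\times d}\times\mathbb R^{N\times N}\to\mathbb R^{N\times(d+N)}$ with $f(PX,PAP^\top)=Pf(X,A)$ for all permutation matrices $P$.

#### 4.2.2 Results

**Theorem 6** (Theorem 20 of [1], on a compact domain)**.** *Let $f\in\mathcal F_{\rm graph}$, $1\le p<\infty$ and $\epsilon>0$, and let $K\subset\mathbb R^{N\times(d+N)}$ be any compact set. There are a matrix $M$ and a network $T\in\mathcal T_k^{1,1,4}$ with*

$$\Big(\int_{[X\ A]\in K}\big\|f(X,A)-T([X\ A]+M)\big\|_p^p\,dX\,dA\Big)^{1/p}<\epsilon. \tag{4.2}$$

**Proposition 7.** *Let $N\ge2$ and $1\le p<\infty$, and replace $K$ in (4.2) by the whole space. Then there are $f\in\mathcal F_{\rm graph}$ and $\epsilon>0$ for which (4.2) fails for every $M$ and every measurable equivariant map $T$.*

#### 4.2.3 Discussion

The statement of [1, Theorem 20] displays no domain of integration, while its proof integrates over the whole space. Proposition 7 shows that the statement must be read on a restricted domain, as in the result it is modelled on [3, Theorem 3]. The set $K$ may contain the entire support of $f$. Theorem 3 needs no such restriction.

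**Summary**

- For sequences, one k-MIP head gives $L^p$ approximation of $\mathcal F_{\rm seq}$ over the whole space.
- For graphs, it gives $L^p$ approximation of $\mathcal F_{\rm graph}$ on each compact set, but not over the whole space when $N\ge2$.

### 4.3 Proofs

#### 4.3.1 Proof of Theorem 3

We use three operations. Each changes one column $z\in\mathbb R^N$ of $X$, leaves the other columns alone, and is a single block with one sublayer set to zero.

- **(O1)** Apply $t\mapsto t+\lambda_0+\sum_{j=1}^4\lambda_j(\mu_jt+\nu_j)_+$ to every entry of $z$.
- **(O2)** Overwrite $z$ by a linear combination of the columns plus a constant. This takes two hidden units, since $t=t_+-(-t)_+$.
- **(O3)** Replace $z$ by $z+\eta\operatorname{att}(z)$, where $\operatorname{att}(z)=\operatorname{softmax}_k(zz^\top)\,z$. Here $W_Q=W_K=W_V=e$ and $W_O=\eta e^\top$, where $e$ is the basis vector of that column.

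We need only one fact about attention. If all entries of $z$ are positive, then

$$\frac{\max z}{N}\ \le\ \operatorname{att}(z)_i\ \le\ \max z\qquad\text{for every } i. \tag{4.3}$$

Indeed, row $i$ of $zz^\top$ is ordered like $z$. A maximal entry of $z$ is therefore selected and receives the largest weight, which is at least $1/N$.

Call a finite composition of operations (O1) a *look-up*. It applies one function $\mathbb R\to\mathbb R$ to every entry of a column.

**Lemma 8.** *Let $I_1,\dots,I_r$ be disjoint closed intervals, where points and half-lines are allowed, and let $y_1,\dots,y_r\in[\alpha,\beta]$. There is a look-up $\varphi:\mathbb R\to[\alpha,\beta]$ that equals $y_j$ on $I_j$ for each $j$.*

*Proof.* One operation (O1) can translate, or *clip* to a compact interval: clipping to $[\alpha,\beta]$ is $t\mapsto t+(\alpha-t)_+-(t-\beta)_+$.

One operation can also *collapse* an interval $[t_1,t_2]$ to any value $y$. For $\delta>0$, take the continuous function that equals $y$ on $[t_1,t_2]$, is the identity outside $(t_1-\delta,t_2+\delta)$, and is affine on the two remaining pieces. It differs from the identity by a linear combination of the four functions $(t-\tau)_+$ with $\tau\in\{t_1-\delta,\,t_1,\,t_2,\,t_2+\delta\}$.

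Now clip to an interval containing all finite endpoints of the $I_j$. This maps each $I_j$ onto a compact subinterval of itself. Translate these subintervals to the right of $\beta+1$. Collapse them in turn, the $j$-th to $y_j$, with $\delta<1$ smaller than the gaps between them. Each collapse fixes the other subintervals and all of $[\alpha,\beta]$, so none disturbs another. Finally, clip to $[\alpha,\beta]$. ∎

The second lemma appends one global bit to every token.

**Lemma 9.** *Let $s\ge1$ be an integer and $S\subseteq[s]$. Some composition $G$ of operations (O1) and (O3), with weights independent of $k$, has the following properties.*

1. *If $z\in[s]^N$, then $G(z)=z+s\mathbf 1$ when some entry of $z$ lies in $S$, and $G(z)=z$ otherwise.*
2. *If $z\in\mathbb R^N$ and $\max z\ge s+1$, then $G(z)=(2s+1)\mathbf 1$.*

*Proof.* Put $L=(N+1)s$ and $\eta=1/(2L)$. Lemma 8 gives a look-up $\varphi\ge1$ with

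$$\varphi(t)=\begin{cases}t, & t\in[s]\setminus S,\\ t+Ns, & t\in S,\\ N(L+1)/\eta, & t\ge s+1.\end{cases}$$

It maps $[s]$ injectively into $[L]$. Apply $\varphi$ and then (O3), obtaining $u=\varphi(z)+\eta\operatorname{att}(\varphi(z))$. By (4.3), for every $i$,

$$u_i\in\begin{cases}\varphi(z_i)+[0,\ \eta s], & \text{if } z\in[s]^N \text{ has no entry in } S,\\[2pt] \varphi(z_i)+[\eta(s+\tfrac1N),\ \tfrac12], & \text{if } z\in[s]^N \text{ has an entry in } S,\\[2pt] [L+1,\ \infty), & \text{if } \max z\ge s+1.\end{cases}$$

As $z_i$ ranges over $[s]$, these are $2s+1$ disjoint closed intervals. A second look-up sends them to $z_i$, $z_i+s$ and $2s+1$, respectively. ∎

**Theorem 3** (Restated)**.** *For all $f\in\mathcal F_{\rm seq}$, $1\le p<\infty$ and $\epsilon>0$, some $T\in\mathcal T_k^{1,1,4}$, with weights independent of $k$, satisfies (4.1).*

*Proof.* Let $Q=(-R,R)^{N\times d}$ contain the support of $f$, and let $C=\max_X\|f(X)\|_\infty$. Fix an integer $m\ge2$. Cut $[-R,R]$ into $m$ equal intervals and shrink each about its midpoint by the factor $1-1/m$. This gives disjoint closed intervals $J_0,\dots,J_{m-1}\subset(-R,R)$.

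A *cell* is a product $J_{j_1}\times\dots\times J_{j_d}$, and its *code* is $1+\sum_a j_am^{a-1}\in[n]$, where $n=m^d$. For $z\in[n]^N$, let $X_z$ be the matrix whose $i$-th row is the centre of the cell with code $z_i$.

**Encoding.** Lemma 8 gives a look-up $q\ge0$ with $q=j$ on $J_j$ and $q(t)=n$ for $|t|\ge R$. Apply it to every column. Then use (O2) to overwrite the first column by

$$z_i=1+\sum_{a=1}^d m^{a-1}q(X_{ia}).$$

If row $i$ of $X$ lies in a cell, then $z_i$ is the code of that cell. If $X\notin Q$, then $\max z\ge n+1$.

**Collecting the context.** For $c=1,\dots,n$ in turn, apply Lemma 9 to the first column with

$$s=n2^{c-1},\qquad S=\{t\in[s]:t\equiv c \pmod n\}.$$

Suppose that $z\in[n]^N$. Round $c$ maps $[s]^N$ into $[2s]^N$ and preserves residues modulo $n$. It therefore adds $n2^{c-1}$ to every entry if the code $c$ occurs in $z$, and adds nothing otherwise. The final entries are

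$$w_i(z)=z_i+n\sum_{c\in\{z_1,\dots,z_N\}}2^{c-1}\ \in\ [n2^n].$$

This number determines $z_i$ by its residue modulo $n$, and then the set $\{z_1,\dots,z_N\}$ by binary expansion.

If instead $\max z\ge n+1$, the second property in Lemma 9 applies in every round, and all final entries equal $n2^n+1$.

**Decoding.** Suppose that $z,z'\in[n]^N$ each have distinct entries and that $w_i(z)=w_j(z')$. Then $z'$ is a rearrangement of $z$ that carries position $i$ to position $j$. By equivariance, row $i$ of $f(X_z)$ equals row $j$ of $f(X_{z'})$.

For each $a\in[d]$, the table

$$w_i(z)\mapsto f(X_z)_{ia}\quad(z\in[n]^N\text{ with distinct entries},\ i\in[N]),\qquad n2^n+1\mapsto0$$

is therefore well defined. Lemma 8 realises it by a look-up with values in $[-C,C]$. Copy the first column into all the others by (O2), and apply the $a$-th look-up to column $a$. This completes $T$. None of its weights depends on $k$.

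**The error.** Outside $Q$ we have $T=0=f$, and everywhere we have $\|f-T\|_\infty\le2C$. Call $X\in Q$ *good* if its rows lie in $N$ distinct cells. For good $X$ we have $T(X)=f(X_z)$ and $\|X-X_z\|_\infty\le R/m$.

For $X$ uniformly distributed on $Q$, a given entry misses $\bigcup_jJ_j$ with probability $1/m$. Two given rows share a cell with probability at most $1/n\le1/m$. So $X$ fails to be good with probability at most $(Nd+N^2)/m$.

Writing $\omega$ for the modulus of continuity of $f$ in the norm $\|\cdot\|_\infty$, we obtain

$$\int_{\mathbb R^{N\times d}}\|f-T\|_p^p\,dX\ \le\ Nd\,(2R)^{Nd}\Big(\omega(R/m)^p+(2C)^p\,\frac{Nd+N^2}{m}\Big).$$

Since $f$ is uniformly continuous, the right-hand side tends to $0$ as $m\to\infty$. ∎

#### 4.3.2 Proof of Theorem 6

*Proof.* Write $g([X\ A])=f(X,A)$, and let $Q=(-R,R)^{N\times(d+N)}$ contain both $K$ and the support of $g$. Put $M_{ia}=2Ri$ and define

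$$F(Y)=\sum_P P^{-1}g(PY-M),$$

where the sum runs over all permutation matrices. Then $F$ is continuous, compactly supported and equivariant.

Let $Z\in Q$. If $P\ne I$, some entry of $PM-M$ has absolute value at least $2R$, so $P(Z+M)-M\notin Q$. Only the term $P=I$ remains, and hence $F(Z+M)=g(Z)$. Apply Theorem 3 to $F$, with token dimension $d+N$, and restrict the integral to $K+M$. ∎

#### 4.3.3 Proof of Proposition 7

*Proof.* Let $E=[0\ I]\in\mathbb R^{N\times(d+N)}$. Let $B(Z)$ be the matrix of the same size whose entries all equal $(\tfrac14-\|Z\|_\infty)_+$, and put

$$f(X,A)=B([X\ A])+B([X\ A]-E).$$

Relabelling the nodes only rearranges the entries of $[X\ A]$ and of $[X\ A]-E$, and all rows of $f$ are equal. Thus $f\in\mathcal F_{\rm graph}$.

Fix $M$, an equivariant $T$, and a transposition matrix $P$. After the substitution $Y=[X\ A]+M$, the target becomes $F(Y)=B(Y-M)+B(Y-M-E)$. Define

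$$F'(Y)=PF(PY)=B(Y-PM)+B(Y-PM-PE).$$

Equivariance gives $\|F-T\|_{L^p}=\|F'-T\|_{L^p}$, and so $\|F-T\|_{L^p}\ge\tfrac12\|F-F'\|_{L^p}$.

The map $F$ is nonzero exactly on the open $\ell^\infty$ balls of radius $\tfrac14$ about $M$ and $M+E$. The same holds for $F'$ with centres $PM$ and $PM+PE$. Suppose that each ball of $F$ met a ball of $F'$. Subtracting centres would give $\|E-V\|_\infty<1$ for some $V\in\{0,PE,-PE\}$. But if $P$ moves row $i$, then $E_{i,d+i}=1$ and $V_{i,d+i}=0$, a contradiction.

So $F'$ vanishes on one of the balls of $F$, and $\|F-F'\|_{L^p}\ge\|B\|_{L^p}$. The claim follows with $\epsilon=\tfrac12\|B\|_{L^p}$. ∎

## 5 | Conclusion

The universality of k-MIP Transformers rests on the inequality (4.3), a table look-up, and a way to append one global bit. The look-up serves for both quantisation and memorisation. The bit lemma both collects the context and forces the output to vanish outside a bounded set. No auxiliary architecture or hardmax limit is involved.

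### 5.1 Limitations

The construction proves existence and is not efficient. It uses $m^d$ attention layers, very large weights, and tables whose size depends on $N$ and on the accuracy. The approximation is in $L^p$ with $p<\infty$, and we make no claim about uniform approximation. The upper bound on graph distinguishability in [1, Theorem 12] is a separate result that we do not treat.
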